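# One draw of the Rademacher signs suffices for a data-dependent bound with the sharp exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rademacher bounds on the error of a classifier contain an average over all $2^n$ relabelings of the training set. When this average is estimated by sampling, the sampling error is usually added to the bound. We show that, for binary classification with independent and identically distributed data, this addition is unnecessary to leading order. Let $\hat{\mathcal D}_n$ be the unbiased estimate of the Rademacher Complexity obtained from one random sign vector and its opposite. With probability at least $1-(1+9\sqrt t)e^{-t}$ over the sample and the signs, the uniform deviation is at most $\hat{\mathcal D}_n+\sqrt{t/(2n)}+16t/n$. The coefficients of the first two terms are optimal in the range $1\ll t\ll n$. A second bound, suited to small samples, removes the factor $1+9\sqrt t$, at the price of a factor $1+6\hat{\mathcal D}_n$ on the square root.

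*Keywords:* Error estimation; Data-dependent bounds; Rademacher complexity; Monte Carlo estimation

## 1. Introduction

To certify a classifier from its training set, one has to bound the gap between true and empirical error over the whole hypothesis space. The theory of Vapnik (1998) does so with measures of complexity that ignore the sample. The Rademacher Complexity adapts to the sample, by measuring how well the space fits random labels (Bartlett, Boucheron, & Lugosi, 2002; Bartlett & Mendelson, 2002; Koltchinskii, 2001).

In the classical Rademacher bound, the confidence term is about three times Hoeffding's term for a single classifier. Oneto, Ghio, Anguita, and Ridella (2013) reduced it by means of the self-bounding inequality of Boucheron, Lugosi, and Massart (2000). To leading order, the factor 3 becomes $1+2\sqrt{\hat{\mathcal R}_n}$, where $\hat{\mathcal R}_n$ is the Rademacher Complexity. Versions with faster rates followed (Oneto, Ghio, Ridella, & Anguita, 2016).

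The definition of $\hat{\mathcal R}_n$ involves $2^n$ optimization problems, so in practice only a few relabelings are drawn. Pellegrina (2020) controls the resulting error through the largest second moment in the class, and also treats the case of one draw. Maillard and Saumard (2026) study exchangeable weights. With one draw the sampling error can be of order $n^{-1/2}$, like the confidence term itself, even when $\hat{\mathcal R}_n$ tends to zero.

Our objective is a bound that needs one draw and pays, to leading order, neither for this error nor for the fluctuations of $\hat{\mathcal R}_n$. Theorem 3.5 achieves this for the binary loss. It has coefficient one on the estimated complexity and on Hoeffding's term, however complex the hypothesis space is. Its costs are of lower order: $\log(1/\delta)$ is increased by $\frac12\log\log(1/\delta)+O(1)$ as $\delta\to0$, and there is a remainder of order $\log(1/\delta)/n$. Theorem 3.6 keeps $\log(1/\delta)$ unchanged and has the factor $1+6\hat{\mathcal D}_n$. The proofs compare the uniform deviation directly with the random estimate, without passing through the mean of either.

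Section 2 fixes the framework. Section 3.1 recalls the known bounds, Section 3.2 prepares the tools, and Sections 3.3 and 3.4 prove the new bounds. Section 4 compares them and establishes optimality.

## 2. The learning framework

The samples $z_i=(x_i,y_i)$ are drawn independently from an unknown distribution $\mu$ on $\mathcal X\times\{-1,+1\}$. The hypothesis space $\mathcal H$ is a fixed countable set of measurable functions $h:\mathcal X\to\{-1,+1\}$. For $z=(x,y)$ we write

$$v_h(z)=-yh(x),\qquad \ell_h(z)=\frac{1+v_h(z)}2\in\{0,1\}.$$

The true and empirical errors are $L(h)=\mathbb E\,\ell_h(z)$ and $\hat L_n(h)=\frac1n\sum_{i=1}^n\ell_h(z_i)$. The letters $\sigma_i,\tau,\tau_i$ denote independent uniform signs, independent of the data. Probabilities refer to the data and the signs together.

In the proofs we take $\mathcal H$ finite. The exponential inequalities extend to countable spaces by dominated convergence.

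## 3. Rademacher complexity bounds

### 3.1. The known bounds

**Definition 1.** The uniform deviation and the Rademacher Complexity are

$$\hat\delta_n=\sup_{h\in\mathcal H}\,[L(h)-\hat L_n(h)],\qquad \hat{\mathcal R}_n=\mathbb E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ih(x_i).$$

The first bound below is the classical one. The second is the self-bounding improvement of Oneto et al. (2013), with the estimate of $\mathbb E\hat{\mathcal R}_n$ written in the form given by Pellegrina (2020). We use them only for comparison.

**Theorem 3.1.** *Let $\bar\varepsilon=\sqrt{\log(2/\delta)/(2n)}$. Each of the following holds with probability at least $1-\delta$:*

$$\hat\delta_n\le\hat{\mathcal R}_n+3\bar\varepsilon,\tag{1}$$

$$\hat\delta_n\le\hat{\mathcal R}_n+\bar\varepsilon+2\bar\varepsilon\sqrt{\hat{\mathcal R}_n+\bar\varepsilon^2}+2\bar\varepsilon^2.\tag{2}$$

**Definition 2.** The one-draw complexity is

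$$\hat{\mathcal D}_n=\frac1{2n}\left[\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ih(x_i)+\sup_{h\in\mathcal H}\sum_{i=1}^n(-\sigma_i)h(x_i)\right].$$

It lies in $[0,1]$ and satisfies $\mathbb E_\sigma\hat{\mathcal D}_n=\hat{\mathcal R}_n$. Computing it takes two empirical risk minimizations, or one if $\mathcal H=-\mathcal H$. Changing one pair $(z_i,\sigma_i)$ changes $\hat\delta_n-\hat{\mathcal D}_n$ by at most $3/n$. Symmetrization and the inequality of McDiarmid (1989) therefore give, with probability at least $1-\delta$,

$$\hat\delta_n\le\hat{\mathcal D}_n+3\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3}$$

Replacing $\sigma_i$ by $-y_i\sigma_i$ preserves the joint law of data and signs. In the proofs we may thus write $v_h(z_i)$ in place of $h(x_i)$ in Definition 2.

### 3.2. Exchanging one point at a time

Fix $\lambda>0$, and put $u=\tanh\lambda$ and $r=\tanh(\lambda/2)$. For positive weights $a=(a_h)_{h\in\mathcal H}$ and a finite multiset $S=\{z_1,\dots,z_k\}$, define

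$$K(a,S)=\operatorname{HM}\left[\Big(\max_h a_he^{\lambda\sum_i\sigma_iv_h(z_i)}\cdot\max_h a_he^{-\lambda\sum_i\sigma_iv_h(z_i)}\Big)^{1/2}\right].$$

Here $\operatorname{HM}[X]=1/\mathbb E_\sigma[1/X]$ is the harmonic mean, which is increasing, homogeneous and concave in $X>0$. Note that

$$K(a,\emptyset)=\max_h a_h,\qquad \frac1{K(1,S)}=\mathbb E_\sigma e^{-\lambda k\hat{\mathcal D}_k}.\tag{4}$$

Products of weights are taken coordinatewise, and $S+z$ is $S$ with the point $z$ added. The next lemma compares two ways of adding a point: to the multiset, or to the weights.

**Lemma 3.2.** *Let $K=K(a,S)$, $K^+=K(a,S+z)$ and $K^\circ=\mathbb E_\tau K\big(a(1+u\tau v(z)),S\big)$. Then*

$$K/\cosh\lambda\le K^+\le e^\lambda K,\qquad K^\circ\le(1+u)K,\tag{5}$$

$$K^\circ\le K^+,\tag{6}$$

$$r(K^\circ-K)\le K^+-K^\circ.\tag{7}$$

*Proof.* Fix the signs on $S$. Let $M_1,M_2$ be the two maxima in the definition of $K$, and let $M_j^\pm$ be the same maxima with $a_h$ replaced by $a_he^{\pm\lambda v_h(z)}$. Since $v_h(z)=\pm1$, the larger of $M_j^+,M_j^-$ equals $e^\lambda M_j$, and the smaller is at least $e^{-\lambda}M_j$. Hence

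$$M_j^\pm=M_je^{\lambda-|\alpha_j|\pm\alpha_j}\qquad\text{for some }\alpha_j\in[-\lambda,\lambda].$$

Put $m=\sqrt{M_1M_2}$, $g=e^{\lambda-(|\alpha_1|+|\alpha_2|)/2}\in[1,e^\lambda]$, and

$$X=\frac{mg\cosh\frac{\alpha_1+\alpha_2}2}{\cosh\lambda},\qquad Y=\frac{mg}{\cosh\frac{\alpha_1-\alpha_2}2}.$$

We have $K=\operatorname{HM}[m]$. Averaging first over the sign of $z$ gives $K^+=\operatorname{HM}[Y]$. Since $1+u\tau v=e^{\lambda\tau v}/\cosh\lambda$, concavity gives $K^\circ\le\operatorname{HM}[X]$.

The bounds $m/\cosh\lambda\le Y\le e^\lambda m$ and $1+u\tau v\le1+u$ prove (5). Inequality (6) follows from

$$\frac XY=\frac{\cosh\alpha_1+\cosh\alpha_2}{2\cosh\lambda}\le1.$$

For (7), observe that

$$\frac Xm\le\frac{e^\lambda(1+e^{-|\alpha_1|-|\alpha_2|})}{2\cosh\lambda}\le\frac12\sum_{j=1}^2\frac{e^\lambda(1+e^{-2|\alpha_j|})}{2\cosh\lambda}.$$

Therefore

$$\frac XY+r\frac Xm\le\frac{F(|\alpha_1|)+F(|\alpha_2|)}{2\cosh\lambda},\qquad F(\alpha)=\cosh\alpha+\frac r2e^\lambda(1+e^{-2\alpha}).$$

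The function $F$ is convex. Since $r\sinh\lambda=\cosh\lambda-1$, we have $F(0)=F(\lambda)=(1+r)\cosh\lambda$. Thus $1/Y+r/m\le(1+r)/X$. Averaging over the signs on $S$ yields $1/K^++r/K\le(1+r)/K^\circ$. The inequality between harmonic and arithmetic means now gives $(1+r)K^\circ\le K^++rK$, which is (7). ∎

We apply such inequalities by Lindeberg's replacement method. A *state* is a triple $(a,S,T)$ of positive weights and two finite multisets. A *move* draws a fresh point $z\sim\mu$ and a fresh sign $\tau$, multiplies $a$ by factors depending only on $(z,\tau)$, and possibly adds $z$ to $S$ or $T$. We identify a move with the operator that gives the expected value of a function after the move. These operators preserve order and commute with each other. Every move below changes the functions we consider by a bounded factor, so all series converge.

**Lemma 3.3.** *Let $\mathsf P,\mathsf Q$ be nonnegative combinations of the identity $\mathsf I$ and of moves that preserve a set $\Omega$ of states. If $\mathsf P\Phi\le\mathsf Q\Phi$ on $\Omega$, then $\mathsf P^k\Phi\le\mathsf Q^k\Phi$ and $e^{s\mathsf P}\Phi\le e^{s\mathsf Q}\Phi$ on $\Omega$, for all integers $k\ge0$ and all $s\ge0$. The second conclusion holds for arbitrary real coefficients of $\mathsf I$.*

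*Proof.* We have $(\mathsf Q^k-\mathsf P^k)\Phi=\sum_{j<k}\mathsf Q^j\mathsf P^{k-1-j}(\mathsf Q-\mathsf P)\Phi\ge0$. Summing the exponential series gives the second conclusion. Adding the same multiple of $\mathsf I$ to both operators affects neither it nor the hypothesis. ∎

The last tool takes us from a Poisson sample size back to a fixed one.

**Lemma 3.4.** *If $N$ is Poisson with integer mean $n\ge1$ and $\beta>0$, then $\mathbb Ee^{-\beta|N-n|}\ge1/(1+2\beta\sqrt n)$.*

*Proof.* Let $\xi=N-n+\zeta$, where $\zeta$ is independent and uniform on $[-\frac12,\frac12]$. The law of $N-n$ is unimodal with a mode at 0, so it is a mixture of uniform laws on integer intervals containing 0. The trapezoidal rule for a convex function gives

$$\frac12+\sum_{j=1}^ke^{-\beta j}\ge\int_0^{k+1/2}e^{-\beta x}dx.$$

Applying this on both sides of 0 shows that $\mathbb Ee^{-\beta|N-n|}\ge\mathbb Ee^{-\beta|\xi|}$.

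The density of $|\xi|$ is nonincreasing. It is therefore a mixture of uniform densities on intervals $[0,x]$, where the mean of $x$ is $2\mathbb E|\xi|$. Since $(1-e^{-\beta x})/(\beta x)\ge1/(1+\beta x)$, Jensen's inequality gives $\mathbb Ee^{-\beta|\xi|}\ge1/(1+2\beta\mathbb E|\xi|)$. Finally, $\mathbb E|N-n|=2n\mathbb P(N=n)$ and $\mathbb P(N=n)\le(2\pi n)^{-1/2}$, so $\mathbb E|\xi|=(2n+\frac14)\mathbb P(N=n)\le\sqrt n$. ∎

### 3.3. The one-draw bound with the sharp exponent

**Theorem 3.5.** *For every $n\ge1$ and $\lambda>0$,*

$$\mathbb E\,e^{\lambda n(\hat\delta_n-\hat{\mathcal D}_n)}\le(1+3\lambda\sqrt n)\exp\left(\frac{n\lambda^2}8+2n\lambda^3\right).\tag{8}$$

*Consequently, for every $t>0$, with probability at least $1-(1+9\sqrt t)e^{-t}$,*

$$L(h)-\hat L_n(h)\le\hat{\mathcal D}_n+\sqrt{\frac t{2n}}+\frac{16t}n,\qquad\forall h\in\mathcal H.\tag{9}$$

*Proof.* Since $\hat\delta_n-\hat{\mathcal D}_n\le1$, inequality (8) is trivial for $\lambda>1$. Let $\lambda\le1$ and put

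$$\rho=e^{-\lambda},\qquad\kappa=1-\rho,\qquad\gamma=\frac\kappa{e^{2\lambda}-1},\qquad\theta=\frac\kappa u=\frac{1+\rho^2}{1+\rho}=\rho+r.$$

We follow the function $\Phi(a,S,T)=K(a,S)/K(1,T)$ under five moves:

| Move | New state |
|---|---|
| $\mathsf A$ | $(ae^{-\lambda\ell(z)},\ S,\ T+z)$ |
| $\mathsf B$ | $(ae^{2\lambda\ell(z)},\ S,\ T)$ |
| $\mathsf C$ | $(a(1+u\tau v(z)),\ S,\ T+z)$ |
| $\mathsf U$ | $(a(1+u\tau v(z)),\ S,\ T)$ |
| $\mathsf V$ | $(a,\ S+z,\ T+z)$ |

Define

$$\mathsf G_0=(\mathsf A-\mathsf I)+\gamma(\mathsf B-\mathsf I),\qquad\mathsf G_1=\rho(\mathsf C-\mathsf I)+r(\mathsf U-\mathsf I),\qquad\mathsf G_2=\rho(\mathsf V-\mathsf I).$$

The operator $\mathsf G_0$ generates the data, while $\mathsf G_2$ treats the numerator and the denominator of $\Phi$ alike. We compare them through $\mathsf G_1$. Throughout, $w=K(1,T)/K(1,T+z)$, so that $\rho\le w\le\cosh\lambda$ by (5).

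*Step 1: on states with $S=\emptyset$,*

$$\mathsf G_0\Phi\le\mathsf G_1\Phi+c_1\Phi,\qquad c_1=\kappa(\cosh\lambda-1).\tag{10}$$

Here $K=\max_ha_h$ and $K^\circ=(\varphi_++\varphi_-)/2$, where

$$\varphi_\pm=\max_ha_h(1\pm uv_h(z))\in[(1-u)K,(1+u)K].$$

Put $d=\frac\theta2(\varphi_+-(1-u)K)$. Then $0\le d\le\kappa K$ and $0\le K^\circ-K\le d/\theta$. As $r\le\theta$, it follows that

$$J:=\kappa K-d+r(K^\circ-K)\in[0,\kappa K].$$

The identities $e^{2\lambda\ell}=(1+uv)/(1-u)$ and $\gamma=\theta(1-u)/2$ give

$$\gamma\Big(\max_ha_he^{2\lambda\ell_h(z)}-K\Big)=d.$$

Moreover, $e^{-\lambda\ell}=\big[1-\frac\theta2(1+u)\big]+\frac\theta2(1-uv)$, and the bracket equals $\rho/(1+\rho)>0$. Hence

$$\max_ha_he^{-\lambda\ell_h(z)}\le K+\frac\theta2\big(\varphi_--(1+u)K\big)=\rho K^\circ+J.$$

Combining these two relations, we obtain

$$\begin{aligned}K(1,T)\,\mathsf G_0\Phi&\le\mathbb E_z\big[w(\rho K^\circ+J)-K+d\big]\\&=\mathbb E_z\big[\rho(wK^\circ-K)+r(K^\circ-K)+(w-1)J\big].\end{aligned}$$

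The first two terms give $K(1,T)\,\mathsf G_1\Phi$, and the third is at most $c_1K$. This proves (10).

*Step 2: on all states,*

$$\mathsf G_1\Phi\le\mathsf G_2\Phi+c_2\Phi,\qquad c_2=(1-\rho^2)ru.\tag{11}$$

Indeed, $0\le1-\rho w\le1-\rho^2$. By (7) and then (5),

$$\begin{aligned}K(1,T)(\mathsf G_1-\mathsf G_2)\Phi&=\mathbb E_z\big[r(K^\circ-K)-\rho w(K^+-K^\circ)\big]\\&\le\mathbb E_z\big[(1-\rho w)\,r(K^\circ-K)\big]\le c_2K.\end{aligned}$$

*Step 3: a Poisson sample.* Let $s=ne^{\lambda/2}$ and start from $\omega=(1,\emptyset,\emptyset)$. The move $\mathsf V$ keeps $a=1$ and $S=T$, so $e^{s\mathsf G_2}\Phi(\omega)=1$. The other four moves keep $S=\emptyset$. Lemma 3.3, applied to (10) and (11), gives

$$e^{s\mathsf G_0}\Phi(\omega)\le e^{s(c_1+c_2)}.$$

The left side is the expectation of $\Phi$ after $N$ moves $\mathsf A$ and $N'$ moves $\mathsf B$, where $N$ and $N'$ are independent Poisson variables with means $s$ and $\gamma s$. The moves $\mathsf B$ multiply $a_h$ by a factor with expectation $\exp(\gamma s(e^{2\lambda}-1)L(h))=e^{\kappa sL(h)}$. Moving this expectation inside the maximum can only decrease the value. Since $\kappa s=2n\sinh(\lambda/2)\ge\lambda n$, identity (4) gives

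$$\mathbb E\exp\left(\lambda\max_h\Big[nL(h)-\sum_{i=1}^N\ell_h(z_i)\Big]-\lambda N\hat{\mathcal D}_N\right)\le e^{s(c_1+c_2)},\tag{12}$$

where $N\hat{\mathcal D}_N=0$ if $N=0$.

*Step 4: a fixed sample size.* Along one infinite sequence of data and signs, let

$$Z_k=\max_h\Big[nL(h)-\sum_{i=1}^k\big(\ell_h(z_i)-\tfrac12\big)\Big]-k\hat{\mathcal D}_k.$$

Then $|Z_{k+1}-Z_k|\le\frac32$ and $Z_n=n(\hat\delta_n-\hat{\mathcal D}_n)+n/2$. Let $N_0$ be an independent Poisson variable with mean $n$. Since $\mathbb P(N=k)=e^{n-s+\lambda k/2}\,\mathbb P(N_0=k)$, the left side of (12) equals

$$e^{n-s}\,\mathbb Ee^{\lambda Z_{N_0}}\ge e^{n-s}\,\mathbb Ee^{-\frac32\lambda|N_0-n|}\,\mathbb Ee^{\lambda Z_n}.$$

By Lemma 3.4,

$$\mathbb Ee^{\lambda n(\hat\delta_n-\hat{\mathcal D}_n)}\le(1+3\lambda\sqrt n)\exp\Big(n\big(e^{\lambda/2}-1-\tfrac\lambda2\big)+sc_1+sc_2\Big).$$

For $\lambda\le1$ we have $e^{\lambda/2}-1-\lambda/2\le\lambda^2/8+0.03\lambda^3$ and

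$$sc_1=4n\sinh^3(\lambda/2)\le0.6\,n\lambda^3,\qquad sc_2=2n\,ru\,e^{-\lambda/2}\sinh\lambda\le n\lambda^3.$$

The last estimate uses $ru\le\lambda^2/2$ and $\sinh\lambda\le\lambda e^{\lambda^2/6}$. This proves (8). Markov's inequality with $\lambda=\sqrt{8t/n}$ gives (9), because $3\sqrt8<9$. ∎

### 3.4. A one-draw bound for small samples

The factor $1+9\sqrt t$ and the remainder in (9) matter when $n$ is small. We can avoid both by giving slightly more weight to $\hat{\mathcal D}_n$. The product in (13) is the betting capital of Waudby-Smith and Ramdas (2024).

**Theorem 3.6.** *For every $0<\nu<\frac12$,*

$$\mathbb E\left[(1-2\nu)^{n\hat{\mathcal D}_n/2}\sup_{h\in\mathcal H}\prod_{i=1}^n\big(1+\nu(L(h)-\ell_h(z_i))\big)\right]\le1.\tag{13}$$

*Consequently, let $0<\delta<1$ and $\varepsilon=\sqrt{\log(1/\delta)/(2n)}$. With probability at least $1-\delta$,*

$$L(h)-\hat L_n(h)\le\hat{\mathcal D}_n+(1+6\hat{\mathcal D}_n)\,\varepsilon+50\varepsilon^3,\qquad\forall h\in\mathcal H.\tag{14}$$

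*Proof.* Take $\lambda=-\frac12\log(1-2\nu)$, so that $u=\nu/(1-\nu)$. Let

$$W(T)=\mathbb E_\tau\max_h\prod_{z_i\in T}\big(1+u\tau_iv_h(z_i)\big).$$

Jensen's inequality gives $W(T+z)\ge W(T)$. Applying (6) to each point in turn gives

$$W(T)\le K(1,T).\tag{15}$$

Put $q_h(z)=1+\nu(L(h)-\ell_h(z))$. Then

$$q_h(z)=\nu+\frac{1-\nu}2\big[(1+u\,\mathbb Ev_h)+(1-uv_h(z))\big].$$

In the notation of Step 1, this implies

$$\max_ha_hq_h(z)\le(1-\nu)K^\circ+J',\qquad J'=\nu K+\frac{1-\nu}2\big(\mathbb E_z\varphi_+-\varphi_+\big).$$

The range of $\varphi_+$ has length at most $2uK$, so $J'\ge0$. Also $\mathbb E_zJ'=\nu K$.

Let $\Psi=\max_ha_h/W(T)$, and let $\mathsf Q$ be the move to $(aq(z),S,T+z)$. Since $J'/W(T+z)\le J'/W(T)$, we obtain $\mathsf Q\Psi\le((1-\nu)\mathsf C+\nu\mathsf I)\Psi$. By the definition of $W$, we have $\mathsf C^k\Psi(\omega)=1$ for every $k$. Lemma 3.3 thus gives $\mathsf Q^n\Psi(\omega)\le1$. Together with (15) and (4), this proves (13).

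For (14), choose $\nu=4\varepsilon/(1+8\varepsilon)$. We can write $q_h=e^{-\eta\ell_h}/\mathbb Ee^{-\eta\ell_h}$, where $\eta=\log\frac{1+\nu L(h)}{1+\nu L(h)-\nu}$ satisfies

$$\frac{4\varepsilon}{1+10\varepsilon}=\frac{2\nu}{2+\nu}\le\eta\le\frac\nu{1-\nu}\le4\varepsilon.$$

Hoeffding's lemma gives $\log\mathbb Ee^{-\eta\ell_h}\le-\eta L(h)+\eta^2/8$. Hence, by (13) and Markov's inequality, with probability at least $1-\delta$ every $h$ satisfies

$$L(h)-\hat L_n(h)\le\frac\lambda\eta\hat{\mathcal D}_n+\frac\eta8+\frac{2\varepsilon^2}\eta.$$

The sum of the last two terms decreases on $(0,4\varepsilon]$, so it is at most $\varepsilon+50\varepsilon^3/(1+10\varepsilon)$. Finally, $\lambda=\frac12\log(1+8\varepsilon)\le4\varepsilon(1+4\varepsilon)/(1+8\varepsilon)$, whence

$$\frac\lambda\eta\le\frac{(1+4\varepsilon)(1+10\varepsilon)}{1+8\varepsilon}\le1+6\varepsilon.\qquad∎$$

The quantity $W$ is a Shtarkov sum (Shtarkov, 1987). Such sums were related to Rademacher and Gaussian complexities by Grünwald and Mehta (2019) and Mourtada (2023). Inequality (15) is a discrete analogue of the functional Blaschke–Santaló inequality (Artstein-Avidan, Klartag, & Milman, 2004). The transport form of that inequality (Courtade, Fathi, & Mikulincer, 2024; Fathi, 2018) suggested our use of the symmetry $\sigma\mapsto-\sigma$.

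By Jensen's inequality, Theorems 3.5 and 3.6 remain valid when $\hat{\mathcal D}_n$ is averaged over several draws.

## 4. Comparison of the bounds

We first show that the exponent in Theorem 3.5 cannot be improved at any level of complexity up to $\frac12$.

**Proposition 4.1.** *Fix $n$ and $R\in[0,\frac12]$. There is a sequence of finite learning problems along which $\mathbb E\hat{\mathcal R}_n\to R$ and $\hat\delta_n-\hat{\mathcal D}_n$ converges in law to $\frac12-\frac1n\mathrm{Bin}(n,\frac12)$. Moreover, if $s_n>0$, $s_n\to0$ and $ns_n^2\to\infty$, then*

$$\sup_{\mathcal H,\mu}\ \mathbb P\big(\hat\delta_n>\hat{\mathcal D}_n+s_n\big)=\exp\big(-(2+o(1))ns_n^2\big).\tag{16}$$

*Proof.* Let the label always be $+1$. The input space has one point of mass $\frac12$ on which every hypothesis is right, one point of mass $\frac12-R$ on which every hypothesis is wrong, and $m$ points of mass $R/m$ on which $\mathcal H$ realizes all labelings. Let $N_1$ count the samples at the second point, and $N_2$ those among the last $m$ points.

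With probability tending to one as $m\to\infty$, the latter samples are distinct. In that case, for $m\ge n$,

$$\hat{\mathcal D}_n=\hat{\mathcal R}_n=\frac{N_2}n,\qquad\hat\delta_n=\frac12-\frac{N_1}n-\frac{RN_2}m.$$

The first claim follows because $N_1+N_2\sim\mathrm{Bin}(n,\frac12)$. The lower bound in (16) is then the classical moderate deviation estimate for a fair coin. For the upper bound, (8) with $\lambda=4s_n$ bounds the probability by $(1+12s_n\sqrt n)\exp(-2ns_n^2+128ns_n^3)$. ∎

In this example both $\hat\delta_n$ and $\hat{\mathcal D}_n$ concentrate at $R$ as $n$ grows. The coefficient of $\hat{\mathcal D}_n$ therefore cannot be lowered either.

The opposite sign vector in Definition 2 cannot be omitted. For a single classifier with $L(h)=\frac12$, the variable $L(h)-\hat L_n(h)-\frac1n\sum_i\sigma_ih(x_i)$ has variance $5/(4n)$, which forces the constant $\sqrt5$.

Nor can Theorem 3.5 be obtained by first estimating $\hat{\mathcal R}_n$. Let $\mathcal H$ contain all labelings of $k$ equally likely inputs. As $n\to\infty$, the variable $\sqrt n(\hat{\mathcal D}_n-\hat{\mathcal R}_n)$ converges in law to $k^{-1/2}\sum_{j\le k}(|g_j|-\mathbb E|g_j|)$, with $g_j$ independent standard normal variables. As $k\to\infty$, this tends to a normal law with variance $1-2/\pi$. Suppose that one bounds $\hat{\mathcal R}_n-\hat{\mathcal D}_n$ and $\hat\delta_n-\hat{\mathcal R}_n$ separately, by functions of $n$ and $\delta$. For large $n$ and small $\delta$, the resulting constant in front of Hoeffding's term is then asymptotically at least $1+2\sqrt{1-2/\pi}>2.2$.

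We now compare the new bounds with (2). They are affine in $\hat{\mathcal D}_n$, so their mean value given the sample is found by substituting $\hat{\mathcal R}_n$ for $\hat{\mathcal D}_n$. Let $\delta\le\frac14$. Apply (14) at level $\delta/2$, and apply (9) with $t=\frac{25}9\log(2/\delta)$, for which $(1+9\sqrt t)e^{-t}\le\delta/2$. Both bounds then hold with probability at least $1-\delta$, and the mean of the smaller one is at most

$$\hat{\mathcal R}_n+\min\Big\{1+6\hat{\mathcal R}_n,\ \tfrac53\Big\}\,\bar\varepsilon+O(\bar\varepsilon^2).$$

This coefficient of $\bar\varepsilon$ never exceeds the coefficient $1+2\sqrt{\hat{\mathcal R}_n}$ of (2). With the best choice of $t$, the number $\frac53$ is replaced by one that tends to 1 as $\delta\to0$.

The table gives the mean amount that each bound adds to its complexity term when $\delta=0.05$.

| Bound | Relabelings | $n=10^3$, $\hat{\mathcal R}_n=0.1$ | $n=10^6$, $\hat{\mathcal R}_n=0.3$ |
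|---|---|---|---|
| Classical (1) | $2^n$ | 0.129 | 0.00407 |
| Self-bounding (2) | $2^n$ | 0.074 | 0.00285 |
| Bounded differences (3) | 2 | 0.116 | 0.00367 |
| Theorem 3.5, $t=6.15$ | 2 | 0.154 | **0.00185** |
| Theorem 3.6 | 2 | **0.065** | 0.00343 |

## 5. Conclusions

For the binary loss, one random relabeling and its opposite certify a whole hypothesis space with the moderate deviation exponent that Hoeffding's inequality gives for one classifier. We have not determined whether the factor $1+9\sqrt t$ and the term $16t/n$ can be removed from (9). The proof uses binary values in Lemma 3.2, and the corresponding question for real-valued losses is also left open.

## References

Artstein-Avidan, S., Klartag, B., & Milman, V. (2004). The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 51, 33–48.

Bartlett, P. L., Boucheron, S., & Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48, 85–113.

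Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 463–482.

Boucheron, S., Lugosi, G., & Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16, 277–292.

Courtade, T. A., Fathi, M., & Mikulincer, D. (2024). Stochastic proof of the sharp symmetrized Talagrand inequality. arXiv:2407.09465.

Fathi, M. (2018). A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability*, 23.

Grünwald, P. D., & Mehta, N. A. (2019). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In *Algorithmic Learning Theory*.

Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47, 1902–1914.

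Maillard, G., & Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (pp. 148–188).

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Oneto, L., Ghio, A., Anguita, D., & Ridella, S. (2013). An improved analysis of the Rademacher data-dependent bound using its self bounding property. *Neural Networks*, 44, 107–111.

Oneto, L., Ghio, A., Ridella, S., & Anguita, D. (2016). Global Rademacher complexity bounds: From slow to fast convergence rates. *Neural Processing Letters*, 43.

Pellegrina, L. (2020). Sharper convergence bounds of Monte Carlo Rademacher averages through self-bounding functions. arXiv:2010.12103.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23.

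Vapnik, V. N. (1998). *Statistical learning theory*. Wiley.

Waudby-Smith, I., & Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86, 1–27.
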